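\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\DD}{\mathcal D}
\newcommand{\II}{\mathcal I}
\newcommand{\D}{\mathsf D}
\newcommand{\HH}{\mathsf H}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}

\title[One snapshot of a FitzHugh-Nagumo network]{Estimating a mean-field FitzHugh-Nagumo model from one snapshot: the price of an unknown initial law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The potentials and recovery variables of $N$ interacting FitzHugh-Nagumo neurons are observed at one fixed time. The initial law is unknown and sub-Gaussian. We first show that the mean-field law at that time determines all six parameters of the model. We then construct an estimator that converges in probability at the rate $N^{-1/2}\exp(C(\log N)^{2/3})$, uniformly over compact parameter sets and uniformly sub-Gaussian initial laws. This rate is minimax optimal, up to the value of $C$, when the parameter set contains a segment of symmetric models along which the coupling varies and the class of initial laws is large enough. Thus the moment estimation result of Fonte Sanchez and Hoffmann, which uses the whole time evolution, extends to a single snapshot with a loss smaller than any power of $N$, but not with a logarithmic loss.
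\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}

Consider $N$ neurons with membrane potentials $X^i_t\in\R$ and recovery variables $Y^i_t\in\R$, evolving according to
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}
dX^i_t=\big(X^i_t-\tfrac13(X^i_t)^3-Y^i_t+I-\frac\lambda N\sum_{j=1}^N(X^i_t-X^j_t)\big)dt+\sigma dB^i_t,\\[2mm]
dY^i_t=(\bar cX^i_t+\bar a-\bar bY^i_t)\,dt.
\end{array}\right.
\end{equation}
The $B^i$ are independent Brownian motions and the initial states are independent with law $\mu_0$, see Baladron \textit{et al.} \cite{BFFT} and Mischler \textit{et al.} \cite{MQT}. As $N\to\infty$, the empirical measure $\mu^N_t=N^{-1}\sum_i\delta_{(X^i_t,Y^i_t)}$ approaches the solution of
\begin{equation}\label{eq:FP}
\partial_t\mu_t=\LL_t\mu_t,\qquad \LL_tf=\tfrac{\sigma^2}2\partial_x^2f-\partial_x(F_tf)-\partial_y(Gf),
\end{equation}
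where
$$F_t=-\tfrac13x^3+\alpha x-y+J_t,\qquad G=\bar cx+\bar a-\bar by,\qquad \alpha=1-\lambda,\qquad J_t=I+\lambda\int x\,d\mu_t.$$

Fonte Sanchez and Hoffmann \cite{FH} estimate $\vartheta=(I,\bar a,\bar b,\bar c,\lambda,\sigma^2)$ at the rate $N^{-1/2}$ by a method of moments. Their stated aim is to work with averages computed from the terminal measure $\mu^N_T$. Their estimator, however, also uses the initial moments and the integrals of the moments over $[0,T]$. We ask how much of their result survives when $\mu^N_T$ is the only observation, $T$ is fixed and $\mu_0$ is unknown.

One might expect nothing to survive, since the data describe one function on $\R^2$ and the nuisance parameter $\mu_0$ is another. This is indeed the case if the cubic term is deleted from \eqref{eq:system}. Means then evolve by an invertible affine flow and covariances by a map $\Sigma_0\mapsto A\Sigma_0A^\top+\Sigma$ with $A$ invertible. Given any two parameter values, a Gaussian law with large covariance is therefore a time $T$ marginal for both.

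The earlier results that we know of use more information. Della Maestra and Hoffmann \cite{DMH} and Iguchi \textit{et al.} \cite{IBP} observe trajectories. Guan \textit{et al.} \cite{G1,G2} identify linear and gradient diffusions from marginals at several times. A single time is used by Belomestny \textit{et al.} \cite{BPP}, Amorino \textit{et al.} \cite{ABPPZ} and Belomestny and Morozova \cite{BM}, but the system is at equilibrium or $T\to\infty$, so that $\mu_0$ disappears. In the parabolic inverse problem of Rundell \cite{Ru}, the initial and the final state are both given.

\subsection{Main results}

We prove three statements, all for sub-Gaussian initial laws and $\bar c,\sigma>0$.\\

\noindent{\bf 1)} The single marginal $\mu_T$ determines $\vartheta$ (Theorem \ref{thm:ident}). On compact classes, an error $\eps$ on $\mu_T$ causes an error of at most $\eps\exp(C|\log\eps|^{2/3})$ on $\vartheta$ (Theorem \ref{thm:stab}).\\

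\noindent{\bf 2)} On the same classes, a minimum distance estimator based on $\mu^N_T$ converges at the rate
\begin{equation}\label{eq:rate}
N^{-1/2}\exp\big(C(\log N)^{2/3}\big)
\end{equation}
(Theorem \ref{thm:upper}). There is no condition on the size of $T$ or $\lambda$, or on the dynamical regime.\\

\noindent{\bf 3)} In the symmetric model $\bar a=\bar bI$, with a large enough class of initial laws, no estimator of $\lambda$ achieves \eqref{eq:rate} with a small constant $C$, even if the other five parameters are known (Theorem \ref{thm:lower}).\\

Point {\bf 1)} comes from the cubic term. We show that as $x\to+\infty$, in an averaged sense,
$$\mu_t(x,y)\approx x^{6\bar c/\sigma^2}\exp\Big(-\frac{x^4/6-\alpha x^2+2(y-J_t)x}{\sigma^2}\Big)\Big(v_0(t,y)+\frac{v_1(t,y)}x+\cdots\Big).$$
The prefactor reveals $\sigma,\lambda,I$ and $\bar c$. The functions $v_0$ and $v_1$ depend on $\mu_0$, but a relation between them reveals $\bar a$ and $\bar b$. That a superlinear drift imposes its own tails is familiar from ultracontractivity \cite{KKR}, and the expansion is analogous to those for differential equations with polynomial coefficients \cite{Si}. The work here is to control it with exponential accuracy, despite the degenerate noise and the unknown history of $J_t$.

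The exponent in {\bf 2)} and {\bf 3)} has a heuristic explanation. Potentials of size $R$ have probability $e^{-cR^4}$, whereas the modes of the equation that reach this level decay like $e^{-cR^6T}$. To push the effect of $\mu_0$ below the noise one needs $R^6\asymp\log N$, and the price is $e^{cR^4}$.

The proofs use several known tools: analyticity in time through complex Galerkin approximations \cite{FT}, nested domains \cite{MN}, Ehrenpreis cut-offs \cite{Ho2}, and the Girsanov comparison with independent particles \cite{La,DMH,FH}.

\section{Main results}

\subsection{Model and assumptions}

Fix $T>0$ and write $z=(x,y)$.

\begin{assumption}\label{ass:main}
The parameter $\vartheta$ lies in a compact set $\Theta\subset\R^6$ on which $\bar c>0$ and $\sigma^2>0$. For some $k_0>0$ and $M_0>1$, the initial law lies in
$$\MM=\Big\{\mu_0\in\mathcal P(\R^2):\ \int e^{k_0|z|^2}d\mu_0\le M_0\Big\}.$$
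\end{assumption}

The next assumption is needed for the lower bound only.

\begin{assumption}\label{ass:sym}
The set $\Theta$ contains a segment $\Theta_0=\{(I,\bar a,\bar b,\bar c,\lambda,\sigma^2):\lambda_0\le\lambda\le\lambda_1\}$, with $\lambda_0<\lambda_1$, whose fixed coordinates satisfy $\bar a=\bar bI$ and $e^{k_0I^2}<M_0$.
\end{assumption}

We write $\PP^N=\PP^N_{\vartheta,\mu_0}$ for the law of \eqref{eq:system} on $[0,T]$, and $\mu_t=\mu_t^{\vartheta,\mu_0}$ for the marginals of the McKean-Vlasov process associated with \eqref{eq:FP}. This process is well defined for all $t\geq0$ because the drift is one-sided Lipschitz \cite{DST}.

Let $\HH=y^2-\partial_y^2$ be the harmonic oscillator. We compare measures by the kernel distance
\begin{equation}\label{eq:dist}
d(\mu,\mu')=\big\|(1-\partial_x^2)^{-1/2}e^{-\rho_*\HH}\big(e^{k_*y^2}(\mu-\mu')\big)\big\|_{L^2(\R^2)}.
\end{equation}
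The small constants $k_*,\rho_*>0$ depend only on $(\Theta,k_0,M_0,T)$ and are fixed in Lemma \ref{lem:apriori}.

\subsection{Probabilistic results}

\begin{thm}[Identifiability]\label{thm:ident}
Grant Assumption \ref{ass:main}. If $\mu_T^{\vartheta,\mu_0}=\mu_T^{\vartheta',\mu_0'}$ for two points of $\Theta\times\MM$, then $\vartheta=\vartheta'$.
\end{thm}

\begin{thm}[Stability]\label{thm:stab}
Grant Assumption \ref{ass:main}. There is $C>0$ such that, for any two points of $\Theta\times\MM$ and $0<\eps\le1/2$,
$$d\big(\mu_T^{\vartheta,\mu_0},\mu_T^{\vartheta',\mu_0'}\big)\le\eps\quad\Longrightarrow\quad|\vartheta-\vartheta'|\le\eps\exp\big(C|\log\eps|^{2/3}\big).$$
\end{thm}

\subsection{Statistical results}

\subsubsection*{A minimum distance estimator}
Enumerate a countable dense subset of $\Theta\times\MM$. Let $(\widehat\vartheta_N,\widehat\mu_0)$ be its first element that minimises $d(\mu^N_T,\mu_T^{\vartheta,\mu_0})$ up to $1/N$.

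\begin{thm}[Upper bound]\label{thm:upper}
Grant Assumption \ref{ass:main}. There is $C>0$ such that
$$\lim_{N\to\infty}\ \sup_{\Theta\times\MM}\PP^N_{\vartheta,\mu_0}\Big(|\widehat\vartheta_N-\vartheta|\ge N^{-1/2}e^{C(\log N)^{2/3}}\Big)=0.$$
\end{thm}

\subsubsection*{Minimax optimality}

\begin{thm}[Lower bound]\label{thm:lower}
Grant Assumptions \ref{ass:main} and \ref{ass:sym}. There is $c>0$ such that
$$\liminf_{N\to\infty}\ \inf_{\widetilde\lambda_N}\ \sup_{\Theta_0\times\MM}\PP^N_{\vartheta,\mu_0}\Big(|\widetilde\lambda_N-\lambda|\ge N^{-1/2}e^{c(\log N)^{2/3}}\Big)>0,$$
where the infimum is over all estimators based on $\mu^N_T$.
\end{thm}

Under both assumptions, the minimax rate for $\vartheta$ is therefore \eqref{eq:rate}, up to the constant in the exponential, and no rate $N^{-1/2}(\log N)^p$ is attainable. We do not determine the best constant, and we do not prove a local lower bound at non-symmetric parameters.

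\section{Proofs}

\subsection{Preparation for the proofs}

Constants $c,C>0$ may change from line to line. Unless otherwise stated, they are uniform over $\Theta\times\MM$.

\subsubsection*{Classical facts}
The set $\Theta\times\MM$ is compact for the Wasserstein distance $\mathcal W_2$ on $\MM$, and $(\vartheta,\mu_0)\mapsto\mu_T$ is continuous by synchronous coupling. The moment equations show that $J$ is smooth, and uniformly bounded on $[0,T+1]$. Since $\bar c\ne0$, H\"ormander's theorem \cite{Ho1} and the strong maximum principle \cite{SV} show that $\mu_t$ has a smooth, strictly positive density for $t>0$.

Let $\overline\PP^N$ be the law of $N$ independent copies of the McKean-Vlasov process. By Girsanov's theorem, each of the two relative entropies between $\PP^N$ and $\overline\PP^N$ is the expectation, under the corresponding measure, of
$$\frac{\lambda^2N}{2\sigma^2}\int_0^T\Big(\int x\,d(\mu^N_t-\mu_t)\Big)^2dt.$$
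Both are bounded, by independence and by synchronous coupling. The entropy inequality gives, for every event $\mathcal A$ of positive probability,
\begin{equation}\label{eq:contig}
\PP^N(\mathcal A)\log\frac1{\overline\PP^N(\mathcal A)}\le C,\qquad\overline\PP^N(\mathcal A)\log\frac1{\PP^N(\mathcal A)}\le C.
\end{equation}

We also use the following consequence of the Kellogg-Warschawski theorem \cite[Section 3.3]{Po}.
\begin{itemize}
\item[(KW)] Near a point where the boundary of a planar domain is a $C^{1,\beta}$ arc, a positive harmonic function that vanishes on the arc is comparable to the distance to the arc.
\end{itemize}

\subsubsection*{A scale of norms}
Put $U_0(x)=x^4/(6\sigma^2)$. For $0\le\gamma<1$, $k>0$ and $|\rho|\le1$, let
$$\|f\|_{\gamma,k,\rho}=\|e^{\rho\HH}(e^Wf)\|_{L^2(\R^2)},\qquad W=\gamma U_0(x)+k|z|^2.$$
We work in the corresponding completions. These norms increase with $\gamma$ and $\rho$. We have
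\begin{equation}\label{eq:conj}
e^{\rho\HH}ye^{-\rho\HH}=\cosh(2\rho)\,y-\sinh(2\rho)\,\partial_y,
\end{equation}
and the same identity with $y$ and $\partial_y$ exchanged. We call the norm of an operator between two spaces of the scale its \emph{cost}. If $\gamma$ and $\rho$ are lowered by $\tau$, then
\begin{equation}\label{eq:cost}
x\text{ costs }C\tau^{-1/4},\qquad y\text{ and }\partial_y\text{ cost }C\tau^{-1/2}.
\end{equation}
For functions holomorphic in $t$ on a disc, $\partial_t$ costs $\tau^{-1}$ if the radius is lowered by $\tau$.

Letting $\rho$ decrease with time makes \eqref{eq:FP} parabolic in both variables. This is the point of the next lemma.

\begin{lemma}\label{lem:energy}
Let $f$ solve the linear equation $\partial_tf=\LL_tf$, where $\alpha$ and $J$ are bounded and may be complex, and $J$ is holomorphic. Fix $k>0$ and $\tau>0$, with $-1+\tau\le\rho\le1$.
\begin{enumerate}
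\item[(a)] Let $1/2\le\gamma<1$. If $\|f_t\|_{\gamma,k,\rho}<\infty$, then $s\mapsto f_{t+s}$ extends holomorphically to a small sector with vertex $0$ around the positive axis, on which
$$\|f_{t+s}\|_{\gamma,k,\rho-\tau}\le\|f_t\|_{\gamma,k,\rho}.$$
If $\gamma=1/2$, the sector can be replaced, for some $r_0,A>0$, by
$$\DD=\{s:|s|<r_0,\ \Re s>A|\Im s|^{5/4}\}.$$
\item[(b)] For $\gamma<1$ and small $s>0$, we have the a priori estimate $\|f_{t+s}\|_{\gamma,k,\rho-\tau}\le e^{C_\gamma/s^2}\|f_t\|_{0,k,\rho}$.
\item[(c)] Let $J=0$, $1/2\le\gamma\le3/4$ and $\rho>0$. There is $C_\circ$, independent of $k$, such that for $t\ge0$ with $ke^{-C_\circ t}\ge1$,
$$\|f_t\|_{\gamma,\,ke^{-C_\circ t},\,\rho e^{-C_kt}}\le e^{C_kt}\|f_0\|_{\gamma,k,\rho}.$$
\end{enumerate}
Suppose that a source is added, bounded by $C(\|f\|+\delta)$ in all the intermediate norms. Then the estimates in (a) and (b) hold with $C(\|f_t\|+\delta)$ in place of $\|f_t\|$.
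\end{lemma}

\begin{proof}
Let $w=e^{\rho\HH}(e^Wf)$ along a ray $s=re^{i\phi}$, with $\rho$ and $W$ depending on $r$. Then
\begin{equation}\label{eq:energy}
\tfrac12\tfrac d{dr}\|w\|^2=\Re\big(e^{i\phi}(\fb-\fq)+\dot\rho\,\fn+\langle\dot Ww,w\rangle\big),
\end{equation}
where $\fn=\langle\HH w,w\rangle\ge\|w\|^2$ and
\begin{align*}
\fq&=\tfrac{\sigma^2}2\big\langle w_x+(U_0'-W_x)w,\ w_x+W_xw\big\rangle,\\
\fb&=\big\langle(\alpha x-y+J)w,\ w_x+W_xw\big\rangle-\big\langle(\partial_y-2ky)(Gw),w\big\rangle.
\end{align*}
In $\fb$ and $\dot W$, the symbols $y$ and $\partial_y$ stand for their conjugates \eqref{eq:conj}. Integration by parts gives
$$\tfrac2{\sigma^2}\Re\fq=\|w_x\|^2+\int\big(W_x(U_0'-W_x)-\tfrac12U_0''\big)|w|^2,\qquad\tfrac2{\sigma^2}\Im\fq=\Im\langle(U_0'-2W_x)w,w_x\rangle.$$
Here $W_x(U_0'-W_x)=\gamma(1-\gamma)U_0'^2+2k(1-2\gamma)xU_0'-4k^2x^2$. Set $\fp=\|w_x\|^2+\int(\gamma x^6+x^4)|w|^2$ and note that $\|xw\|\le\fp^{1/4}\fn^{1/4}$. For $\gamma$ bounded away from $1$ we obtain
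$$\Re\fq\ge c\,\fp-C\|w\|^2,\qquad|\fb|\le C(\fp^{3/4}\fn^{1/4}+\fn).$$
Moreover $|\Im\fq|\le C(\fp+\fn)$ if $\gamma\ge1/2$, and $|\Im\fq|\le C\fp^{3/4}\fn^{1/4}$ if $\gamma=1/2$.

(a) Keep $W$ fixed and replace $\rho$ by $\rho-\Lambda s$. Complex values of $\rho$ are harmless, since $e^{i\Im\rho\,\HH}$ is unitary. For $|\phi|$ small and $\Lambda$ large, the right side of \eqref{eq:energy} is at most $-c(\fp+\fn)$ while $\Lambda|s|\le\tau$.

If $\gamma=1/2$ and $\cos\phi\ge\eps$, Young's inequality gives $\Re(e^{i\phi}(\fb-\fq))\le-c\eps\fp+C\eps^{-3}\fn$. So $\Lambda=C\eps^{-4}$ suffices. The union of the sectors $\{\cos\phi>\eps,\ |s|<c\tau\eps^4\}$ contains a set of the form $\DD$.

In each sector, $w$ is governed by a holomorphic family of forms on the fixed domain $\{\fp+\fn<\infty\}$, coercive along rays. The Galerkin approximations solve holomorphic differential equations and satisfy the same estimate. As in \cite{FT}, a weak limit is a holomorphic solution. It agrees with $f$ for real times by uniqueness.

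(b) Take $\phi=0$, $\dot\rho=-\Lambda$, and replace $\gamma$ by $\gamma_r=\gamma(r/s)^3$. Then $\dot\gamma_r\le3\gamma_r^{2/3}/s$, so $\dot\gamma_rU_0\le\eps\gamma_rx^6+C_\eps s^{-3}$ for any $\eps>0$. Apply Gronwall's lemma on $[0,s]$.

(c) In this range of $\gamma$, $\Re\fq\ge c\fp-C_k\|w\|^2$ with $c$ independent of $k$. When $\rho=0$ and $k\ge1$, we have $\Re\langle\partial_y(Gw),w\rangle=-\tfrac12\bar b\|w\|^2$, and therefore
$$\Re\fb\le\tfrac c4\fp+C_\circ k\|yw\|^2+C_k\|w\|^2.$$
The middle term is cancelled by choosing $\dot k=-C_\circ k$. By \eqref{eq:conj}, taking $\rho>0$ changes $\fb$ and the term in $\dot W$ by at most $C_k\rho(\fp^{1/2}\fn^{1/2}+\fn)\le\frac c4\fp+C_k\rho\fn$. This is absorbed by $\dot\rho=-C_k\rho$, with a larger $C_k$. Galerkin approximation again justifies the estimate. It also shows that the solution is holomorphic in $\alpha$.

Finally, a source adds at most $C\|w\|(\|w\|+\delta)$ to \eqref{eq:energy}.
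\end{proof}

\begin{lemma}\label{lem:gevrey}
Let $f$ be a solution as in Lemma \ref{lem:energy}, holomorphic with $\|f_t\|_{\gamma',k,\rho'}\le1$ on $|t-T|<2r$. For $\gamma<\gamma'$, $\rho<\rho'$, $|t-T|\le r$ and $m\ge1$,
$$\|\partial_x^mf_t\|_{\gamma,k,\rho}\le C^{m}m^{3m/4},\qquad\|\LL^mf_t\|_{\gamma,k,\rho}\le C^{m}m^{3m/2}.$$
Here $\LL$ is any fixed operator of the form \eqref{eq:FP} with constant $J$.
\end{lemma}

\begin{proof}
After a small fixed loss in $\gamma'$, $\rho'$ and the radius, the equation reads $w_{xx}=\partial_xg_1+g_2$ with $w,g_1,g_2$ bounded in $L^2$. This bounds $\partial_xf$. Split the remaining loss into $m$ equal steps, and let $a_j$ be the supremum of the norm of $\partial_x^jf$ after $j$ steps. We use
$$\tfrac{\sigma^2}2\partial_x^{j+2}f=\partial_x^j\big(\partial_tf+\partial_y(Gf)\big)+\partial_x^{j+1}(Ff).$$
Leibniz's rule and \eqref{eq:cost} give $a_{j+2}\le C\sum_{i=1}^4m^{3i/4}a_{j+2-i}$, terms with negative index being absent. The first bound follows.

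For the second, use $m$ further steps. The same rules show, by induction on $i$, that the norm of $\partial_x^j\LL^if$ after $i$ steps is at most $C^{m+i}m^{3j/4+3i/2}$ whenever $j+2i\le2m$.
\end{proof}

\begin{lemma}\label{lem:apriori}
There are $k_*>0$ and $\rho_*\in(0,1/8]$ with the following properties.
\begin{enumerate}
\item[(i)] We have $\sup_{t\le T+1}\int e^{4k_*|z|^2}d\mu_t\le C$, and every $y^ie^{-k_*y^2}$ is in the domain of $e^{8\rho_*\HH}$.
\item[(ii)] For every $\gamma<1$, the solution $\mu_t$ extends holomorphically to a disc $|t-T|<r_\gamma$, on which
$$\|\partial_x^m\mu_t\|_{\gamma,k_*,-\rho_*/2}\le C_\gamma^{m+1}m^{3m/4}\qquad(m\ge0).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Since $xF_t+yG\le C(1+|z|^2)$, It\^o's formula for $\exp(k_0e^{-Ct}|z|^2)$ provides $k_*$. The Hermite coefficients of a Gaussian decay geometrically, which provides $\rho_*$. This proves (i).

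Let $t\in[T/4,T+1]$. At time $t-\tau+r$, for $0\le r\le\tau$, consider
$$\Phi=\exp\big(\gamma_rU_0+2k_*(2-r/\tau)|z|^2\big),\qquad\gamma_r=\gamma(r/\tau)^3.$$
Its It\^o drift, divided by $\Phi$, is at most
$$-c_\gamma\gamma_rx^6+C\tau^{-1}\gamma_r^{2/3}x^4+(C_\gamma-2k_*/\tau)|z|^2+C_\gamma.$$
For $\tau$ small and fixed this is bounded above. Hence $\int e^{\gamma U_0+2k_*|z|^2}d\mu_t\le C_\gamma$.

Take $k=k_*$ and any $\rho<0$. Then $w=e^{\rho\HH}(e^W\mu_t)$ satisfies $\partial_tw-\frac{\sigma^2}2w_{xx}=\partial_xg_1+g_2$, with $w,g_1,g_2$ bounded in $L^1_x(L^2_y)$. The derivative of the heat kernel at time $s$ has $L^2$ norm $Cs^{-3/4}$, which is integrable. Duhamel's formula therefore bounds $\|\mu_t\|_{\gamma,k_*,\rho}$ on $[T/2,T+1]$. As $\gamma<1$ and $\rho<0$ are arbitrary, $g_1$ and $g_2$ are then bounded in $L^2$, and $\fp+\fn$ is integrable in time.

Now run the proof of Lemma \ref{lem:energy}(a) for the nonlinear equation, starting slightly before $T$. By (i), $J$ is a bounded affine functional of $w$, holomorphic in time. Since $\|w\|$ does not increase along rays, $J$ stays bounded, and the construction is unchanged. The resulting solution equals $\mu_t$ for real $t$, by \eqref{eq:energy} for their difference and Gronwall's lemma. The sector contains a disc centred at $T$. Lemma \ref{lem:gevrey} gives (ii).
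\end{proof}

In particular, $J$ and $\dot J=\partial_tJ$ are holomorphic and bounded on a fixed disc around $T$. Until Section \ref{sec:lower} we take $k=k_*$ and write $\|f\|_{\gamma,\rho}$. For functions of $y$ we write $|g|_\rho=\|e^{\rho\HH}(e^{k_*y^2}g)\|_{L^2(\R)}$. By (i), the moments $\int y^ig\,dy$ are continuous for $|\cdot|_{-8\rho_*}$.

\subsection{Proof of Theorem \ref{thm:ident}}\label{sec:ident}

We establish the tail expansion in the quantitative form that Theorem \ref{thm:stab} requires.\\

\noindent{\it Step 1) The equation at infinity.} Let
$$U=U_0(x)+\sigma^{-2}\big(-\alpha x^2+2(y-J_t)x\big),\qquad\kappa=6\bar c/\sigma^2.$$
Since $\frac{\sigma^2}2U_x=-F_t$, the function $u=e^U\mu_t$ solves
\begin{equation}\label{eq:u}
u_t=\tfrac{\sigma^2}2u_{xx}+F_tu_x-\partial_y(Gu)+2\sigma^{-2}x(G-\dot J)u.
\end{equation}
For $x\ge1$, put $\zeta=1/x$, $\D=\zeta\partial_\zeta$ and $v=\zeta^\kappa u$. Then
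\begin{equation}\label{eq:v}
\D v=\sum_{i=1}^4\zeta^i\mathcal P_iv,
\end{equation}
where
\begin{align*}
\mathcal P_1&=3\bar c\,\partial_y-6\sigma^{-2}(\bar a-\dot J-\bar by),&
\mathcal P_2&=3\partial_t+3\partial_y\circ(\bar a-\bar by)+3\alpha(\D-\kappa),\\
\mathcal P_3&=3(J-y)(\D-\kappa),&
\mathcal P_4&=-\tfrac32\sigma^2(\D-\kappa+1)(\D-\kappa).
\end{align*}
By \eqref{eq:cost}, $y^j$ costs $(Cj)^{j/2}$ for a fixed loss in $\rho$. Hence $e^{\xi y}$ costs $Ce^{C|\xi|^2}$. It follows that, for $\zeta\le1$,
\begin{equation}\label{eq:growth0}
\int_{\zeta/2}^\zeta|v|_{-5\rho_*}\frac{d\zeta'}{\zeta'}\le C_\gamma\,e^{C(1-\gamma)\zeta^{-4}}\|\mu_t\|_{\gamma,-4\rho_*},
\end{equation}
where the constant $C$ in the exponent does not depend on $\gamma$.\\

\noindent{\it Step 2) Weak norms in $\zeta$.} Let $K\ge1$, and let $n\ge4$ range over powers of $2$. Put $\zeta_n=(Kn)^{-1/4}$ and $\II_n=(\zeta_n/2,\zeta_n)$. Define
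$$[g]_{n,m}=\sup\Big\{\Big|\int g\varphi\,\frac{d\zeta}\zeta\Big|:\ \varphi\in C_c^\infty(\II_n),\ |\D^j\varphi|\le n^j\text{ for }0\le j\le m\Big\}.$$
For a polynomial $P$, let $\langle P\rangle_n$ be the supremum of $|P|$ on the complex disc $|\zeta|\le\zeta_n$. Let $\Pi_m=\D(\D-1)\cdots(\D-m+1)$.

We fix cut-offs $0\le\chi_n\le1$, supported in $\II_n\cap\II_{2n}$ and equal to $1$ on $[0.6\zeta_n,0.7\zeta_n]$, with $|\D^j\chi_n|\le(Cn)^j$ for $j\le5n$. They are obtained by repeated convolution in the variable $\log\zeta$, see \cite[Section 1.4]{Ho2}.

\begin{lemma}\label{lem:weak}
There is a numerical constant $C_0$ such that the following hold for $m\le5n$.
\begin{enumerate}
\item[(i)] We have $[\D g]_{n,m+1}\le n[g]_{n,m}$. In $[\cdot]_{n,m}$, multiplication by $\zeta^i$ costs $C_0\zeta_n^i$ for $|i|\le4$, and multiplication by $\log\zeta$ costs $C_0\log(2/\zeta_n)$.
\item[(ii)] For scalar $g$, some polynomial $P$ of degree $<n$ satisfies $[g-P]_{n,m}\le[\Pi_ng]_{n,m}/(n-1)!$.
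\item[(iii)] If $\deg P\le2n$, then $\langle P\rangle_n\le C_0^n[P]_{n,5n}$. This remains true if only test functions supported in $\II_n\cap\II_{2n}$ are allowed.
\item[(iv)] If $P,Q$ have degree $<n+4$, then $\langle P\rangle_n+\langle Q\rangle_n\le C_0^n\log(2/\zeta_n)\,[P+Q\log\zeta]_{n,2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Leibniz's rule.

For (ii), let $\varphi$ be a test function that annihilates $1,\dots,\zeta^{n-1}$. Convolve it, in the variable $\xi=\log\zeta$, with $(-1)^n(1-e^{-\xi})^{n-1}\mathbf 1_{\xi>0}/(n-1)!$. The result $\psi$ is supported in $\II_n$, solves $\Pi_n^*\psi=\varphi$, and satisfies $|\D^j\psi|\le n^j/(n-1)!$. This bounds the functional $g$ on the annihilator. Extend that restriction by the Hahn-Banach theorem. The extension differs from $g$ by a polynomial of degree $<n$.

For (iii), test $P$ against $\chi_n\overline P$. We have $|\D^j(\chi_n\overline P)|\le C^nn^j\langle P\rangle_n$. The Chebyshev and Markov inequalities for polynomials give $\int\chi_n|P|^2d\zeta/\zeta\ge C^{-n}\langle P\rangle_n^2$.

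For (iv), write $Q=\sum_jq_j\zeta^j$ and $m=n+4$. Then
$$\Pi_m(P+Q\log\zeta)=\sum_j\pm j!\,(m-1-j)!\,q_j\zeta^j.$$
The factorials have product at least $2^{-m}(m-1)!$, while $\Pi_m$ costs $(Cn)^m$ by (i). So (iii) bounds $Q$, and a second application bounds $P$.
\end{proof}

\noindent{\it Step 3) The expansion.} In the next lemma $v$ may have two components. A \emph{system of type \eqref{eq:v}} has the same monomials in $(\D,\partial_t,y,\partial_y)$, with matrix coefficients that are holomorphic in $t$ and bounded by a fixed constant.

\begin{lemma}\label{lem:tail}
For every large $B$ there is $K$ with the following property. Let $v$ be holomorphic on $|t-T|<r\le1$, solve a system of type \eqref{eq:v}, and satisfy
\begin{equation}\label{eq:growth}
\int_{\zeta/2}^\zeta|v|_{-5\rho_*}\frac{d\zeta'}{\zeta'}\le Me^{\zeta^{-4}/K}\qquad(\zeta\le1).
\end{equation}
Let $|t-T|\le r/2$, and let $g$ be a component of $\int y^iv\,dy$ with $i\le3$. There is a unique sequence $(g_j)$ such that the polynomials $Q_n=\sum_{j<n}g_j\zeta^j$ satisfy
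\begin{equation}\label{eq:expansion}
[g-Q_n]_{n,2n}\le C_KMB^{-n}\qquad(n\ge4r^{-2}),
\end{equation}
with $C_K$ independent of $r$. Moreover $\langle Q_n^{(l)}\rangle_n\le C_{K,r}M$ for derivatives of order $l\le5$.
\end{lemma}

\begin{proof}
The $\mathcal P_i$ commute with $\D$, and $\D\zeta^i=\zeta^i(\D+i)$. So for $m\ge4$,
$$\Pi_mv=\sum_{i=1}^4\zeta^i(\D+1)\cdots(\D+i-1)\,\mathcal P_i\,\Pi_{m-i}v.$$
The $i$-th term contains at most $2i$ factors $\D$ in front of $\Pi_{m-i}v$. For $m\le n$, let $a_m$ be the supremum of $[\Pi_mv]_{n,2m}$ over $|t-T|<r(1-m/(2n))$, using the norm $|\cdot|_{-(5+m/n)\rho_*}$ in $y$.

From one level to the next, $\D$ costs $n$, the operators $y$ and $\partial_y$ cost $Cn^{1/2}$, and $\partial_t$ costs $2n/r\le n^{3/2}$. Thus $\mathcal P_i$ costs at most $Cn^{1+i/4}$. Since $\zeta_nn^{5/4}=K^{-1/4}n$,
$$a_m\le C\sum_{i=1}^4(K^{-1/4}n)^ia_{m-i}\qquad(4\le m\le n),$$
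with $C$ independent of $K$ and $r$. Also $a_m\le(Cn)^mMe^n$ for $m\le3$. Therefore $a_n\le C_KM(CK^{-1/4}n)^n$.

Given $B_1$, take $K$ large. Lemma \ref{lem:weak}(ii) provides polynomials $P_n$ of degree $<n$ with $[g-P_n]_{n,2n}\le C_KMB_1^{-n}$. By Lemma \ref{lem:weak}(iii),
$$\langle P_{2n}-P_n\rangle_n\le2C_KM(C_0/B_1)^n.$$
So the $j$-th coefficient of $P_n$ has a limit $g_j$. Cauchy's inequalities give
$$\langle Q_n-P_n\rangle_n\le\sum_{n'\ge n}n\,(n'/n)^{n/4}\langle P_{2n'}-P_{n'}\rangle_{n'}.$$
As $(n'/n)^{n/4}\le e^{n'}$, we obtain \eqref{eq:expansion} for $B_1$ large enough.

Let $n_0$ be the first admissible index, and write
$$Q_n=P_{n_0}+\sum_{n_0\le n'<n}(P_{2n'}-P_{n'})+(Q_n-P_n).$$
We have $\langle P_{n_0}\rangle_{n_0}\le C_{K,r}M$ by Lemma \ref{lem:weak}(iii). Differentiating the term of index $n'$ costs only a power of $n'$, which proves the last assertion. Uniqueness, whatever the constant in \eqref{eq:expansion}, also follows from Lemma \ref{lem:weak}(iii).
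\end{proof}

We now fix a numerical constant $B$ much larger than $C_0$. We then fix $K$, and finally $\gamma<1$ such that $C(1-\gamma)\le1/(2K)$ in \eqref{eq:growth0}. By Lemma \ref{lem:apriori}, Lemma \ref{lem:tail} applies to $v$ with fixed $M$ and $r$. We denote by $g^i$, $g^i_j$ and $Q^i_n$ the objects attached to $\int y^iv\,dy$ at time $T$. Uniformly over $\Theta\times\MM$,
\begin{equation}\label{eq:limit}
g^i_0=\lim_{n\to\infty}\ \int g^i\chi_n\frac{d\zeta}\zeta\Big/\int\chi_n\frac{d\zeta}\zeta.
\end{equation}
Divide \eqref{eq:v} by $\zeta$, integrate it against $y^i\chi_n$, and let $n\to\infty$. The terms in $\mathcal P_2,\mathcal P_3,\mathcal P_4$ tend to zero by Lemma \ref{lem:tail}, with Cauchy's inequality for $\partial_t$. What remains is
\begin{equation}\label{eq:relation}
g^i_1=-3i\bar c\,g_0^{i-1}-6\sigma^{-2}\big((\bar a-\dot J_T)g_0^i-\bar b\,g_0^{i+1}\big),\qquad i=0,1.
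\end{equation}

\noindent{\it Step 4) The leading term is non-degenerate.} We claim that
\begin{equation}\label{eq:hankel}
\Gamma=\begin{pmatrix}g^0_0&g^1_0\\g^1_0&g^2_0\end{pmatrix}\ge c\,\mathrm{Id}\quad\text{on }\Theta\times\MM.
\end{equation}
Fix one solution, and consider the region $T/2\le t\le T$, $x\ge R$, $|y|\le2$. By the choice of $\kappa$, equation \eqref{eq:u} becomes
$$v_t=\tfrac{\sigma^2}2v_{xx}+\big(-\tfrac13x^3+O(x)\big)v_x-Gv_y+O(x)v.$$
For $\eps>0$ and $0<A\le R$, let
$$\underline v=2-y^2-6(T-t)/T+A/x-\eps x.$$
For $R$ large, the term in $\underline v_x$ is at least $(Ax+\eps x^3)/4$. Also $\underline v_{xx}\ge0$, and the other terms are $O(x+\eps x^2)$ uniformly in $A$. So $\underline v$ is a subsolution when $A$ and then $R$ are large, independently of $\eps$.

We have $\underline v\le0$ for $t=T/2$, for $|y|=2$ and for large $x$. On $x=R$ we have $\underline v\le3$, and $v$ has a positive minimum $3c'$. The weak maximum principle gives $v\ge c'\underline v$. Letting $\eps\to0$, we find
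\begin{equation}\label{eq:positive}
v\ge c'>0\quad\text{for }t=T,\ x\ge R,\ |y|\le1.
\end{equation}
By \eqref{eq:limit}, $\Gamma$ is positive definite. It is also a uniform limit of continuous functions of $(\vartheta,\mu_0)$. Compactness gives \eqref{eq:hankel}.\\

\noindent{\it Step 5) Conclusion.} Use primes for a second solution. At time $T$ we have $\zeta^\kappa e^U=e^\Delta\zeta^{\kappa'}e^{U'}$, where
$$\Delta=\Delta_4\zeta^{-4}+\Delta_2\zeta^{-2}+(\Delta_1+12\Delta_4y)\zeta^{-1}+\Delta_0\log\zeta.$$
Here $\Delta_4,\Delta_2,\Delta_1,\Delta_0$ are the differences between the two values of
\begin{equation}\label{eq:four}
1/(6\sigma^2),\qquad-\alpha/\sigma^2,\qquad-2J_T/\sigma^2,\qquad6\bar c/\sigma^2.
\end{equation}
If $\mu_T=\mu_T'$, then $v=e^\Delta v'$. If some $\Delta_j$ were nonzero, $\Delta$ would tend to $+\infty$ or to $-\infty$ as $\zeta\to0$, uniformly for $|y|\le1$. This contradicts \eqref{eq:positive} for one solution and the finiteness of \eqref{eq:limit} for the other.

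So the values of $\sigma,\lambda,J_T,\bar c$ agree, and $v=v'$ at time $T$. By \eqref{eq:relation} and \eqref{eq:hankel}, the values of $\bar b$ and $\bar a-\dot J_T$ agree too. Finally,
\begin{equation}\label{eq:IJ}
I=J_T-\lambda\int x\,d\mu_T,\qquad\dot J_T=\lambda\int\big(x-\tfrac13x^3-y+I\big)d\mu_T,
\end{equation}
which determines $I$ and $\bar a$.\qed

\subsection{Proof of Theorem \ref{thm:stab}}

Let $\delta=|\vartheta-\vartheta'|$, $L=\log(1/\delta)$ and $\omega_t=\mu_t-\mu_t'$.

The operator in \eqref{eq:dist} is injective. It sends the Dirac mass at $z$ to a vector that depends continuously on $z$ and has norm at most $Ce^{k_*y^2}$. By Lemma \ref{lem:apriori}(i), $(\vartheta,\mu_0)\mapsto\mu_T$ is therefore continuous for $d$. Theorem \ref{thm:ident} and compactness show that $\delta\to0$ uniformly as $\eps\to0$.

We may thus assume that $\eps\le\delta$ and that $\delta$ is as small as we wish. It suffices to prove $\delta\le\eps e^{CL^{2/3}}$. The norms below use the value of $\sigma$ in $\vartheta$. Lemma \ref{lem:apriori}, with a larger $\gamma$, bounds $\mu'$ in these norms as well.\\

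\noindent{\it Step 1) The two solutions are close near $T$.} Put $s=L^{-1/3}$. We claim that, for some $C_1$,
\begin{equation}\label{eq:near}
\|\omega_t\|_{\gamma,-4\rho_*}+|J_t-J_t'|+|\dot J_t-\dot J_t'|\le\delta_1:=\delta e^{C_1L^{2/3}}\qquad(|t-T|\le s/2).
\end{equation}
Split the $x$-frequencies of $e^{-\rho_*\HH}(e^{k_*y^2}\omega_T)$ at $CL^{3/4}$. Use $d\le\eps$ for low frequencies, and Lemma \ref{lem:apriori} with $m=\lceil L\rceil$ for high ones. The $L^2$ norm is then at most $CL^{3/4}\eps+\delta^4$. To insert the weight $e^{k_*x^2}$, split at $|x|=CL^{1/4}$ and use the same lemma. This gives
\begin{equation}\label{eq:atT}
\|\omega_T\|_{0,-\rho_*}\le\eps_1:=e^{C\sqrt L}\eps+\delta^2.
\end{equation}

We have $\partial_t\omega=\LL_t\omega+(\LL_t-\LL_t')\mu'$. By Lemma \ref{lem:apriori}, the source has $\|\cdot\|_{\gamma,-\rho_*}$ norm at most $C(\delta+\|\omega_t\|_{0,-8\rho_*})$. Apply Lemma \ref{lem:energy}(b) on $[T,T+s]$, and then (a). We get
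$$\log\|\omega_t\|_{1/2,-3\rho_*}\le-L+CL^{2/3}\qquad(t\in T+s+\DD).$$
The left side is subharmonic and bounded above on a disc of fixed radius centred at $T+s$. Remove $T+s+\overline\DD$ from this disc. By (KW), the harmonic measure of the remaining circular arc is at most $Cs$ at points with $|t-T|\le2s$. Since $Ls=L^{2/3}$, the two-constants theorem extends the last bound to $|t-T|\le2s$, with a larger $C$.

Now apply Lemma \ref{lem:energy}(b) on horizontal segments of length $s$. It raises the weight to $\gamma$ on $|t-T|\le s$, at the cost $e^{C/s^2}=e^{CL^{2/3}}$. The bound on $J-J'$ follows, and Cauchy's inequality gives the bound on its derivative. This proves \eqref{eq:near}.\\

\noindent{\it Step 2) Expansion of the difference.} By \eqref{eq:near}, the pair $((v-v')/\delta_1,v')$ solves a triangular system of type \eqref{eq:v} on $|t-T|<s/2$. The bound on its coefficients depends neither on $K$ nor on $\gamma$, so we may assume it was allowed for when $K$ was chosen.

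The pair satisfies \eqref{eq:growth} with a constant $M$. To see this, write
$$v-v'=\zeta^\kappa e^U\omega+(\zeta^\kappa e^U-\zeta^{\kappa'}e^{U'})\mu'$$
and argue as for \eqref{eq:growth0}, using the mean value theorem in $(\vartheta,J)$ for the second term. Lemma \ref{lem:tail} and its uniqueness statement give, for $n\ge16L^{2/3}$,
\begin{equation}\label{eq:diffexp}
\big[(g^i-g'^i)-(Q_n^i-Q_n'^i)\big]_{n,2n}\le C\delta_1B^{-n}.
\end{equation}

\noindent{\it Step 3) Reading off the parameters.} At time $T$,
$$v-v'=\Delta v'+(e^\Delta-1-\Delta)v'+\zeta^\kappa e^U\omega_T,$$
and $|\Delta_j|\le C\delta_1$. The $y$-moments of the last two terms have norm at most $e^{C_2n}(\delta_1^2+\eps_1)$ in $L^1(\II_n,d\zeta/\zeta)$, where $C_2$ depends on $K$. This follows from Lemma \ref{lem:apriori}(i) and \eqref{eq:atT}.

Use \eqref{eq:diffexp} on the left side and \eqref{eq:expansion} for $v'$ in the term $\Delta v'$. For $i\le2$, the function
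$$\zeta^4(Q_n^i-Q_n'^i)-(\Delta_4+\Delta_2\zeta^2+\Delta_1\zeta^3)Q_n'^i-12\Delta_4\zeta^3Q_n'^{\,i+1}-\Delta_0\zeta^4Q_n'^i\log\zeta$$
then has $[\cdot]_{n,2n}$ norm at most $C\delta_1B^{-n}+Ce^{C_2n}(\delta_1^2+\eps_1)$. It has the form $P+Q\log\zeta$. By Lemma \ref{lem:weak}(iv) and the choice of $B$, for large $n$ the coefficients of $P$ and $Q$ of order at most $5$ are bounded by
$$E=\delta_1e^{-n}+e^{C_3n}(\delta_1^2+\eps_1).$$

Recall that $g_0'^0\ge c$ and that the $g_j'^i$ with $j\le5$ are bounded. Take $i=0$. The coefficient of $\zeta^4$ in $Q$ gives $\Delta_0=O(E)$. The coefficients of $1,\zeta^2,\zeta^3$ in $P$ give in turn $\Delta_4,\Delta_2,\Delta_1=O(E)$. For $i\le2$, those of $\zeta^4$ and $\zeta^5$ then give $g^i_j-g'^i_j=O(E)$ for $j=0,1$.

By \eqref{eq:four}, the two values of $\sigma^2,\lambda,J_T,\bar c$ differ by $O(E)$. By \eqref{eq:relation} and \eqref{eq:hankel}, so do those of $\bar b$ and $\bar a-\dot J_T$. By \eqref{eq:IJ} and \eqref{eq:atT}, so do those of $I$ and $\bar a$. Hence $\delta\le CE$.

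Choose for $n$ the first power of $2$ above $(C_1+16)L^{2/3}$. Then $\delta_1e^{-n}=o(\delta)$ and $e^{C_3n}(\delta_1^2+\delta^2)=o(\delta)$ as $\delta\to0$. We conclude that $\delta\le\delta/2+\eps e^{CL^{2/3}}$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Under $\overline\PP^N$, the distance $d(\mu^N_T,\mu_T)$ is the norm of an average of independent centred vectors in a Hilbert space. Its second moment is at most $CN^{-1}\int e^{2k_*y^2}d\mu_T\le C/N$. So the event $\{d(\mu^N_T,\mu_T)>N^{-1/2}\log N\}$ has $\overline\PP^N$-probability at most $C/(\log N)^2$. By \eqref{eq:contig}, its $\PP^N$-probability tends to zero uniformly. Outside this event,
$$d\big(\mu_T^{\widehat\vartheta_N,\widehat\mu_0},\mu_T\big)\le2N^{-1/2}\log N+N^{-1},$$
and Theorem \ref{thm:stab} applies.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Replacing $y$ by $y-I$ reduces the equation to the case $I=\bar a=0$. If $\mu_0$ is even, that is, invariant under $z\mapsto-z$, then $J=0$ and \eqref{eq:FP} is linear. Let $\LL^{(\delta)}$ be its operator for $\lambda=\lambda_0+\delta$, and write $\LL=\LL^{(0)}$, $\mathsf P_\delta=e^{T\LL^{(\delta)}}$ and $\mathsf P=\mathsf P_0$. We shall imitate a change of $\lambda$ by a change of $\mu_0$.\\

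\noindent{\it Step 1) Two reference laws.} Let $\nu_1$ be the even probability density proportional to $\exp(-U-A|z|^2)$. We take $A\ge1$ so large that $\int e^{2k_0|z|^2}d\nu_1<\infty$. Since $xF\le C|z|^2$, the function $\exp(-Ae^{Ct}(1+|z|^2))$ is a subsolution of \eqref{eq:u} for $C$ large. Duhamel's formula and positivity of the semigroup give, for some $k_1\ge2k_0+1$,
$$\mathsf P\nu_1\ge c\exp(-U_0-k_1|z|^2).$$
With $\|f\|_*=\|f\|_{1/2,k_1,0}$, we therefore have
\begin{equation}\label{eq:chi}
\int\frac{f^2}{\mathsf P\nu_1}\le C\|f\|_*^2,\qquad\int e^{2k_0|z|^2}|f|\le C\|f\|_*.
\end{equation}

Let $k_2=k_1e^{C_\circ(2T+3)}$. Let $\nu_0$ be the product of an even, smooth, compactly supported density in $x$ and a centred Gaussian in $y$. If both are concentrated enough, then $\|\nu_0\|_{3/4,k_2,\rho}<\infty$ for some $\rho>0$. By Assumption \ref{ass:sym}, we can also ensure that $\nu_0$, in the original coordinates, satisfies the constraint defining $\MM$ strictly.\\

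\noindent{\it Step 2) Regularity of the derivative in $\lambda$.} For complex $|\delta|\le1$, consider $e^{t\LL^{(\delta)}}\nu_0$. Apply Lemma \ref{lem:energy}(c) until slightly before $T$, then Lemma \ref{lem:energy}(a), then Lemma \ref{lem:gevrey}. We obtain $k_3\ge k_1e^{C_\circ(T+3)}$ and $\rho_3>0$ such that
$$\|\LL^m\mathsf P_\delta\nu_0\|_{1/2,k_3,\rho_3}\le C^{m+1}m^{3m/2}\qquad(m\ge0).$$
By Cauchy's formula in $\delta$, the function $S=\partial_\delta\mathsf P_\delta\nu_0|_{\delta=0}$ satisfies the same bounds, and
\begin{equation}\label{eq:taylor}
\|\mathsf P_\delta\nu_0-\mathsf P\nu_0-\delta S\|_*\le C|\delta|^2.
\end{equation}
The function $S$ is real and even, and has integral zero.

Put $\Psi(s)=e^{s\LL}S$. By Lemma \ref{lem:energy}(c),
\begin{equation}\label{eq:Psi}
\|\Psi^{(m)}(s)\|_*\le C^{m+1}m^{3m/2}\qquad(0\le s\le T+2).
\end{equation}
By (c) and (a), $\Psi$ is also holomorphic and bounded for $\|\cdot\|_*$ on $\Omega=[0,T+2]+\DD$.\\

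\noindent{\it Step 3) Approximation from time $0$.} We claim that, for all large $\ell$, there is a real even function $h$ with integral zero such that
\begin{equation}\label{eq:control}
\|h\|_*\le Ce^\ell,\qquad\|\mathsf Ph-S\|_*\le C\eta,\qquad\text{where }\eta=e^{-c_1\ell^{2/3}}.
\end{equation}
We look for $h=\int\Psi(s-T)\pi(ds)$, where $\pi$ is a signed measure on $[T,T+1]$ of total variation at most $e^\ell$. Then $\mathsf Ph=\int\Psi\,d\pi$. These vectors form a convex set. By duality, its distance to $S=\Psi(0)$ is
$$\sup_\varphi\Big(\varphi(0)-e^\ell\sup_{[T,T+1]}|\varphi|\Big),$$
where $\varphi(s)=\langle\Psi(s),f\rangle_*$ and $f$ ranges over real functions with $\|f\|_*\le1$. So it suffices to show that $|\varphi(0)|\le C\eta$ whenever $|\varphi|\le Ce^{-\ell}$ on $[T,T+1]$.

By (KW), the harmonic measure of the slit in $\Omega\setminus[T,T+1]$, seen from a small $s>0$, is at least $cs$. The two-constants theorem gives $|\varphi(s)|\le Ce^{-c\ell s}$.

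Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $m-1$, and let $\tau=c'/\sqrt m$. For $c'$ small, \eqref{eq:Psi} gives $|\varphi-P|\le C\,12^{-m}$ on $[0,2\tau]$. Take $m=\lfloor c''\ell^{2/3}\rfloor$ with $c''$ small, so that $e^{-c\ell\tau}\le12^{-m}$. Then $|P|\le C\,12^{-m}$ on $[\tau,2\tau]$. Chebyshev's inequality for polynomials gives
$$|\varphi(0)|=|P(0)|\le6^m\sup_{[\tau,2\tau]}|P|\le C2^{-m}.$$
This proves \eqref{eq:control}.\\

\noindent{\it Step 4) The two hypotheses.} Take $\ell=\frac14\log N$ and $\delta=N^{-1/2}\eta^{-1/4}$, so that $\delta e^\ell=o(\eta)$. Define
$$\nu_2=\eta\nu_1+\delta|h|,\qquad p=1-\nu_2(\R^2),\qquad\mu_0'=p\nu_0+\nu_2,\qquad\mu_0=\mu_0'+p\delta h.$$
By \eqref{eq:chi} and \eqref{eq:control}, $\int e^{2k_0|z|^2}d\nu_2\le C\eta$. For large $N$, both $\mu_0$ and $\mu_0'$ are therefore even probability measures that belong to $\MM$ in the original coordinates. We compare $(\lambda_0,\mu_0)$ with $(\lambda_0+\delta,\mu_0')$. Their marginals at time $T$ are $\mu_T=\mathsf P\mu_0$ and $\mu_T'=\mathsf P_\delta\mu_0'$.

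Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and introduce $q=p\mathsf P_\delta\nu_0+\mathsf P\nu_2\ge\eta\mathsf P\nu_1$. By \eqref{eq:chi}, \eqref{eq:taylor} and \eqref{eq:control},
$$H^2(\mu_T,q)\le C\eta^{-1}\|\mathsf P\nu_0+\delta\mathsf Ph-\mathsf P_\delta\nu_0\|_*^2\le C\eta^{-1}\delta^2(\eta+\delta)^2\le C\delta^2\eta.$$
Adding a common measure decreases $H$. Girsanov's theorem therefore gives
$$H^2(q,\mu_T')\le H^2(\mathsf P\nu_2,\mathsf P_\delta\nu_2)\le C\delta^2\int(1+|z|^2)\,d\nu_2\le C\delta^2\eta.$$
Thus $NH^2(\mu_T,\mu_T')\le C\eta^{1/2}\to0$. The total variation distance between $\mu_T^{\otimes N}$ and $(\mu_T')^{\otimes N}$ tends to zero.

Let $\widetilde\lambda_N$ be any function of $\mu^N_T$. For large $N$, under one of the two hypotheses, the event $\{|\widetilde\lambda_N-\lambda|\ge\delta/2\}$ has $\overline\PP^N$-probability at least $1/3$. By \eqref{eq:contig}, its $\PP^N$-probability is at least $e^{-3C}$. Since $\delta/2\ge N^{-1/2}e^{c(\log N)^{2/3}}$ for large $N$, the theorem follows.\qed

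\end{document}
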